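# Gradient Coding without Agreement on the Iterate: Every Dimension Costs One Straggler

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient code lets a server recover a full gradient from $m$ workers despite $s$ stragglers, provided that all workers evaluate at the same point. In a network with several parameter servers and delayed messages, the workers hold iterates that are close but different, and the decoded vector need not be the gradient at any nearby point. In this paper, we determine what it costs to decode a true gradient nevertheless, with no communication among the workers. In dimension $N$, some worker must process a fraction at least

$$\frac{N+s+1}{m+N}$$

of the data. This holds however small the disagreement is and however large a displacement of the point is tolerated, even for adaptive workers and nonlinear decoding. It is the classical gradient coding bound for a network with $N$ additional workers that always straggle. We give an explicit code that attains the bound whenever $N+s+1$ divides $m+N$. Thus, at load $1/g$, exactly $(s+1)g+N(g-1)$ workers are needed. With shared randomness and only $(s+1)g+t(g-1)$ workers, where $t<N$, the optimal failure probability is of order $(\epsilon/R)^{t+1}$ for disagreement $\epsilon$ and displacement $R$. Finally, we obtain a convergence rate for the parameter server iteration that does not depend on how the objective is split among the workers.

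## I. Introduction

Large optimization problems are commonly solved by dividing the objective among worker nodes, some of which may be slow or may fail. Tandon et al. [2] showed that $m$ workers can deliver the exact gradient despite any $s$ stragglers if each processes a fraction $(s+1)/m$ of the data, and that this load is optimal. Later work reduced the communication [3] and improved the numerical stability [4] of these codes. All of these guarantees assume a common evaluation point.

The Straggler-Robust Distributed Optimization (SRDO) algorithm of Atallah, Rahnavard and Enyioha [1] drops that assumption. A worker takes its iterate from any one of several servers, possibly with a delay, so a single decoding step combines evaluations at different points. The resulting error is bounded in [1] through Lipschitz constants of the gradients of the individual summands. Some such dependence on the summands is unavoidable for the usual codes. If $f$ is split into $f/2+q$ and $f/2-q$, then evaluating the halves at $\mathbf v_1$ and $\mathbf v_2$ leaves the term $\nabla q(\mathbf v_1)-\nabla q(\mathbf v_2)$, which no property of $f$ controls.

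We ask whether a different code can remove this error. How many workers does it take to decode the true gradient at some point near the server's iterate? To the best of our knowledge, this question has not been considered. We answer it exactly, and the answer depends on the dimension of the decision variable, which plays no role in the bound of [2].

## II. Problem Setup

In the network of [1], the objective consists of $p$ partition functions, and $n$ servers perform the updates

$$\mathbf x_i(k+1)=\mathbf v_i(k)-\alpha_k\widehat{\nabla f}_i(k),\qquad \mathbf v_i(k+1)=\sum_{j=1}^n[\mathbf W(k+1)]_{ij}\,\mathbf x_j(k+1). \tag{1}$$

The vector $\widehat{\nabla f}_i(k)$ is decoded in a *pull step* from the workers of one partition. Each of these workers has used some iterate $\mathbf v_q(k-k')$ with $1\le q\le n$ and $0\le k'\le H$.

We isolate one pull step and return to (1) in Section VII-B. Write the partition function as

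$$f=\sum_{l=1}^d f_l,\qquad f_l:\mathbb R^N\to\mathbb R\ \text{ differentiable},$$

and call $(f_1,\dots,f_d)$ an *instance*. The server holds $\mathbf v_0\in\mathbb R^N$, and worker $j\in\{1,\dots,m\}$ holds $\mathbf v_j\in\mathbb R^N$. A norm without a subscript is Euclidean.

### A. Assumptions on the Network

**Assumption 1 (Approximate agreement).** The inputs are arbitrary subject to $\|\mathbf v_i-\mathbf v_j\|_\infty<\epsilon$ for all $0\le i,j\le m$, where $\epsilon>0$ is known.

**Assumption 2 (Workers).** Each worker sees only its own input and makes at most $w$ calls, where $1\le w\le d$. A call $(l,\mathbf z)$ returns $f_l(\mathbf z)$ and $\nabla f_l(\mathbf z)$. Both $l$ and $\mathbf z$ may depend on the worker's input and on its earlier answers. The worker then sends one message of any form to the server. The *load* is $\rho=w/d$.

**Assumption 3 (Stragglers).** The messages of an arbitrary set $S$ of at most $s$ workers are lost, where $0\le s<m$. The server makes no calls. Its output may be any function of $\mathbf v_0,\dots,\mathbf v_m$, $S$ and the received messages.

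**Definition 1.** A deterministic scheme is *consistent with radius $R$* if, for every instance, all inputs and every $S$, the server outputs a pair $(\mathbf z,\nabla f(\mathbf z))$ with $\|\mathbf z-\mathbf v_0\|_\infty\le R$.

**Remark 1.** Without the radius condition, all workers could evaluate at the origin. Rounding to a common grid meets the radius condition, but fails when the inputs lie on both sides of a wall of the grid. As in [1], there is no extra round in which the pulling server announces a common point and waits for the workers to use it.

## III. Main Algorithm: The Floating Gradient Code (FGC)

Let $g\ge2$ divide $d$. Group the summands into $g$ blocks of equal size, with block sums $F_1,\dots,F_g$. Choose an integer $t$ with $0\le t\le N$ and a shift $\boldsymbol\theta\in\mathbb R^N$, and let

$$K=s+t+1,\qquad R\ge K\epsilon,\qquad T=R/\epsilon .$$

The deterministic code has $t=N$ and $\boldsymbol\theta=\mathbf 0$. Smaller values of $t$ are used in Section VII-A.

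Every node rescales its input to $\mathbf y=\mathbf v/(2\epsilon)+\boldsymbol\theta$. Any two rescaled inputs differ by less than $1/2$ in each coordinate. We use $K$ cubic grids of side $T$, indexed by $c\in\{0,\dots,K-1\}$. The walls of grid $c$ lie at $c+\frac12+T\mathbb Z$ in each coordinate. The index of the cell containing $\mathbf y$, and the center of that cell in the original coordinates, are

$$\mathbf u_c(\mathbf y)=\left(\left\lceil \frac{y_i-c-\frac12}{T}\right\rceil\right)_{i=1}^N,\qquad \mathbf z_c(\mathbf y)=2\epsilon\left(T\mathbf u_c(\mathbf y)+\Big(c+\frac{1-T}{2}\Big)\mathbf 1-\boldsymbol\theta\right).$$

Hence

$$\|\mathbf z_c(\mathbf y)-\mathbf v\|_\infty\le T\epsilon=R. \tag{2}$$

Define also

$$n_c(\mathbf y)=\big|\{i: y_i\in(c,c+1]+T\mathbb Z\}\big|,\qquad \lambda_c(\mathbf y)=\Big(c+\sum_{i=1}^N[\mathbf u_c(\mathbf y)]_i\Big)\bmod (s+1).$$

We say that grid $c$ is *free* at $\mathbf y$ if $n_c(\mathbf y)=0$, and we call $\lambda_c(\mathbf y)$ the *label* of the cell.

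> **Algorithm 1: FGC**
>
> **Fixed worker $(c,b)$**, for $0\le c<K$ and $1\le b<g$: send $\nabla F_b(\mathbf z_c(\mathbf y))$.
>
> **Floating worker $a$**, for $0\le a\le s$: find the first grid $c$ that is free at $\mathbf y$ and has $\lambda_c(\mathbf y)=a$. Send $c$ and $\nabla F_g(\mathbf z_c(\mathbf y))$. If there is no such grid, send nothing.
>
> **Server:** find a floating worker whose message has arrived, say with index $c$, such that the messages of $(c,1),\dots,(c,g-1)$ have also arrived. Output $\mathbf z_c(\mathbf y_0)$ and the sum of these $g$ vectors. If there is no such floating worker, report failure.

Each node uses its own rescaled input, and $\mathbf y_0$ is that of the server. The load is $1/g$, and the number of workers is

$$K(g-1)+s+1=(s+1)g+t(g-1). \tag{3}$$

**Remark 2.** FGC uses little of the freedom allowed by Assumptions 2 and 3. Each worker stores one fixed block and evaluates it at one point, and the server only adds. The labels make the floating workers choose different grids, although they hold different inputs and cannot communicate.

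## IV. Background Material

### A. Gradient Coding and Inconsistent Inputs

The fractional repetition code of [2] gives each of $g$ blocks to $s+1$ workers. It uses $(s+1)g$ workers, which is optimal when all inputs coincide. Both [1] and the pipelined codes of Su and Li [5] combine evaluations at different points and then control the resulting error.

Disagreement among nodes has also been studied in other coding problems. Khooshemehr and Maddah-Ali [6] consider data owners who send contradictory data to workers. Wang and Cadambe [7] consider storage nodes that hold different subsets of $\nu$ ordered versions of a file. They prove an asymptotic storage bound $\nu/(c+\nu-1)$ when $c$ nodes are read. Our bound has the same form when $s=0$, with $\nu=N+1$. In their model the number of versions is given, whereas here it is forced by topology.

### B. Rounding and Coverings

Among $N+s+1$ suitably shifted grids, at least $s+1$ have no wall near any given point. This device is due to Kolmogorov and Ostrand [8], and the grids of Section III are of this kind. Randomly shifted rounding was used by Saks and Zhou [9]. Hoza and Klivans [10] and Vander Woude et al. [11] round every small ball to at most $N+1$ values, and [11] proves that $N+1$ is optimal. Dunkelman et al. [12] study consistent rounding with side information.

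Running a fractional repetition code on each of $N+1$ grids would give a consistent scheme with $(N+1)(s+1)g$ workers. A direct use of [8] would give $(N+s+1)g$. Neither count is optimal. Moreover, the lower bound of [11] concerns a single rounding map, whereas here each worker has its own rule and may divide its work among many points.

The main new steps are the labeling in Lemma 1 and the rounding inequality in Lemma 2. The first resembles the cycle lemma [13]. The second is proved by a dimension count in the style of Beck and Fiala [14] and Karp et al. [15].

## V. Theoretical Analysis Background

The main external result that we use is Lebesgue's covering theorem (see [16, Ch. IV]).

**Theorem 1.** *Suppose that a $D$-dimensional cube is covered by finitely many relatively open sets, none of which meets two opposite faces. Then some point belongs to at least $D+1$ of the sets.*

The theorem is often stated for closed sets. The open form follows by shrinking the cover to a closed one.

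## VI. Analysis of the Main Algorithm FGC and Its Optimality

The lemmas of this section are proved in the Appendix.

### A. Consistency

**Lemma 1.** *If $\sum_c n_c(\mathbf y)\le t$, then for every $a\in\{0,\dots,s\}$ some grid $c$ is free at $\mathbf y$ and has $\lambda_c(\mathbf y)=a$.*

**Proposition 1.** *Let Assumptions 1–3 hold. Any pair output by FGC has the form $(\mathbf z,\nabla f(\mathbf z))$ with $\|\mathbf z-\mathbf v_0\|_\infty\le R$. If the input of every floating worker satisfies $\sum_c n_c(\mathbf y)\le t$, then FGC does not report failure. In particular, for $t=N$ and $R=(N+s+1)\epsilon$, FGC is consistent with radius $R$.*

*Proof.* Suppose that a floating worker with input $\mathbf y$ selects grid $c$. Since this grid is free, every $y_i$ is at distance at least $1/2$ from $c+\frac12+T\mathbb Z$. By Assumption 1, all nodes therefore have the same value of $\mathbf u_c$, and so the same $\mathbf z_c$ and $\lambda_c$. This has two consequences.

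First, the floating worker and the workers $(c,1),\dots,(c,g-1)$ form a team whose messages add up to $\nabla f(\mathbf z_c(\mathbf y_0))$. Together with (2), this proves the first claim.

Second, no other floating worker selects grid $c$, because it sees the same label there and requires a different one. Thus the teams are disjoint.

Under the stated condition, Lemma 1 gives $s+1$ teams, and one of them contains no straggler. Finally, the sets $(c,c+1]+T\mathbb Z$ for $0\le c<K$ are disjoint because $T\ge K$. Hence $\sum_c n_c(\mathbf y)\le N$ for every $\mathbf y$, and the condition always holds when $t=N$. ∎

### B. The Lower Bound

In this subsection $g=d/w\ge1$ need not be an integer. For $x\ge0$ and integers $q\ge1$, let

$$\psi_q(x)=\min\{1,\max\{0,\,x-qg+1\}\},\qquad \psi(x)=\sum_{q\ge1}\psi_q(x).$$

For each integer $q\ge0$, the function $\psi$ equals $q$ on $[qg,(q+1)g-1]$ and rises with slope one to $q+1$ on $[(q+1)g-1,(q+1)g]$. It is thus a continuous upper bound for $\lfloor x/g\rfloor$.

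**Lemma 2.** *Let $Z$ be a finite set. Let $\pi_1,\dots,\pi_m$ be finitely supported probability distributions on $\{\mathbf b\in\mathbb R^Z_{\ge0}:\sum_z b_z\le1\}$, and let $\mathbf E$ be the sum of their means. Then there are $\mathbf b_j\in\operatorname{supp}\pi_j$ whose sum $\mathbf X$ satisfies*

$$\sum_{z\in Z}\lfloor X_z/g\rfloor\le\sum_{z\in Z}\psi(E_z).$$

The next lemma is a standard consequence of Theorem 1.

**Lemma 3.** *Consider finitely many continuous nonnegative functions on a $D$-dimensional cube, none of which takes positive values on two opposite faces. If at least $s+1$ of them are positive at every point, then at least $D+s+1$ of them are positive at some point.*

Fix $L>0$ and the *reference instance* $f_l^0(\mathbf x)=\frac{L}{4d}\|\mathbf x\|^2$. For a deterministic scheme, let $Q_j(\mathbf v)$ be the set of calls that worker $j$ makes on this instance when its input is $\mathbf v$.

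**Definition 2.** A tuple $(\mathbf v_0,\dots,\mathbf v_m,S)$ with $|S|\le s$ is *$R$-deficient* if, for every $\mathbf z$ with $\|\mathbf z-\mathbf v_0\|_\infty\le R$, there is an $l$ such that $(l,\mathbf z)\notin\bigcup_{j\notin S}Q_j(\mathbf v_j)$.

Given $R>0$ and $1\le D\le N$, put

$$\delta=\epsilon/2,\qquad M=\lceil 4R/\epsilon\rceil+4,\qquad C=[0,M\delta]^D\times\{0\}^{N-D}.$$

Divide $C$ into $M^D$ small cubes of side $\delta$, and let $\mathcal G$ be the set of their vertices. A *configuration* is a tuple $(\mathbf v_0,\dots,\mathbf v_m)$ of vertices of one small cube. Every configuration satisfies Assumption 1.

**Proposition 2.** *If $m<(s+1)g+D(g-1)$, then every deterministic scheme has a configuration and a set $S$ that together are $R$-deficient.*

*Proof.* Suppose that there is no such pair. We show that $m\ge(s+1)g+D(g-1)$.

*Step 1: counting the work at each point.* Let $Z$ be the finite set of points that occur in the sets $Q_j(\mathbf v)$ with $\mathbf v\in\mathcal G$. Define $\mathbf b_j(\mathbf v)\in\mathbb R^Z_{\ge0}$ by

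$$[\mathbf b_j(\mathbf v)]_{\mathbf z}=\begin{cases}\frac1w\,|\{l:(l,\mathbf z)\in Q_j(\mathbf v)\}|,&\|\mathbf z-\mathbf v\|_\infty\le R+\delta,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

Its entries sum to at most one. Take a configuration and let $\mathbf X=\sum_{j=1}^m\mathbf b_j(\mathbf v_j)$.

A point $\mathbf z\in Z$ within $\ell_\infty$ distance $R$ of $\mathbf v_0$ is within $R+\delta$ of every $\mathbf v_j$. So exactly $wX_{\mathbf z}$ pairs $(j,l)$ satisfy $(l,\mathbf z)\in Q_j(\mathbf v_j)$. One of the $d$ summands is therefore evaluated at $\mathbf z$ by at most $\lfloor X_{\mathbf z}/g\rfloor$ workers. Collect these workers, over all such $\mathbf z$, into a set $S$. If $|S|\le s$, the resulting tuple is $R$-deficient. Hence every configuration satisfies

$$\sum_{\mathbf z\in Z}\lfloor X_{\mathbf z}/g\rfloor\ge s+1. \tag{4}$$

*Step 2: interpolation.* For $\boldsymbol\xi\in C$ and $\mathbf v\in\mathcal G$, let

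$$\pi_{\boldsymbol\xi}(\mathbf v)=\prod_{i=1}^D\max\{0,\,1-|\xi_i-v_i|/\delta\}.$$

This is a probability distribution supported on the vertices of a small cube containing $\boldsymbol\xi$, and it is continuous in $\boldsymbol\xi$. Set

$$\mathbf E(\boldsymbol\xi)=\sum_{j=1}^m\sum_{\mathbf v\in\mathcal G}\pi_{\boldsymbol\xi}(\mathbf v)\,\mathbf b_j(\mathbf v),\qquad \phi_{\mathbf z,q}(\boldsymbol\xi)=\psi_q(E_{\mathbf z}(\boldsymbol\xi)).$$

Since $\sum_{\mathbf z}E_{\mathbf z}(\boldsymbol\xi)\le m$, only finitely many of the continuous functions $\phi_{\mathbf z,q}$ are not identically zero. Apply Lemma 2 to the images of $\pi_{\boldsymbol\xi}$ under the maps $\mathbf b_j$. The vectors it selects come from a configuration, so (4) gives

$$\sum_{\mathbf z,q}\phi_{\mathbf z,q}(\boldsymbol\xi)\ge s+1\qquad\text{for all }\boldsymbol\xi\in C. \tag{5}$$

*Step 3: topology.* Each $\phi_{\mathbf z,q}$ is at most one, so by (5) at least $s+1$ of them are positive at every point. If $\phi_{\mathbf z,q}(\boldsymbol\xi)>0$, then $E_{\mathbf z}(\boldsymbol\xi)>qg-1\ge0$, and therefore $\|\boldsymbol\xi-\mathbf z\|_\infty<R+2\delta$. The side of $C$ is at least $2R+4\delta$, so no $\phi_{\mathbf z,q}$ takes positive values on two opposite faces. By Lemma 3, at least $D+s+1$ of these functions are positive at some point $\boldsymbol\xi^*$.

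*Step 4: the total work at $\boldsymbol\xi^*$.* For each $\mathbf z$, the indices $q$ with $\phi_{\mathbf z,q}(\boldsymbol\xi^*)>0$ form an initial segment $1,\dots,q_{\mathbf z}$. If $q_{\mathbf z}\ge1$, then

$$E_{\mathbf z}(\boldsymbol\xi^*)\ge q_{\mathbf z}g-1+\phi_{\mathbf z,q_{\mathbf z}}(\boldsymbol\xi^*)\ge q_{\mathbf z}(g-1)+\sum_q\phi_{\mathbf z,q}(\boldsymbol\xi^*).$$

The inequality between the outer terms also holds when $q_{\mathbf z}=0$. Summing over $\mathbf z$ and using (5), we obtain

$$m\ge(D+s+1)(g-1)+s+1=(s+1)g+D(g-1).\qquad∎$$

We can now state the main result.

**Proposition 3.** *Let Assumptions 1–3 hold. If a scheme is consistent with some finite radius, then*

$$\rho\ge\frac{N+s+1}{m+N}. \tag{6}$$

*This remains true if consistency is required only when every $f_l$ is strongly convex with a Lipschitz gradient. In particular, for an integer $g\ge2$ dividing $d$, the least number of workers in a consistent scheme of load $1/g$ is exactly*

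$$(s+1)g+N(g-1).$$

*Proof.* With $g=1/\rho$, inequality (6) is equivalent to $m\ge(s+1)g+N(g-1)$. Suppose that it fails for a scheme that is consistent with radius $R$. Take the $R$-deficient tuple given by Proposition 2 with $D=N$, and let $\mathbf z$ be the point that the server outputs on the reference instance.

Some summand $f_l^0$ is evaluated at $\mathbf z$ by no worker outside $S$. Add to it a smooth, compactly supported function whose gradient at $\mathbf z$ is nonzero and whose support avoids the finitely many points at which those workers evaluate $f_l^0$. A small enough multiple preserves strong convexity.

By induction on the calls, every worker outside $S$ makes the same calls and receives the same answers as before. The server therefore gives the same output, although $\nabla f(\mathbf z)$ has changed. This contradiction proves (6). The last claim follows from (3) and Proposition 1. ∎

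Assumption 1 of [1] requires convexity and smoothness of the partition function and places no condition on its summands. For that class, the same threshold governs approximate decoding.

**Proposition 4.** *Consider the instances with twice continuously differentiable summands for which $\frac L4\mathbf I\preceq\nabla^2f\preceq L\mathbf I$. FGC with $t=N$ and $R=(N+s+1)\epsilon$ estimates $\nabla f(\mathbf v_0)$ with error at most $L\sqrt N(N+s+1)\epsilon$. If (6) fails, then every deterministic scheme for estimating $\nabla f(\mathbf v_0)$ has unbounded worst-case error on this class.*

*Proof.* The first claim follows from Proposition 1. For the second, fix any $R>0$ and take an $R$-deficient tuple from Proposition 2. Let $Z_l$ be the finite set of points at which the workers outside $S$ evaluate $f_l^0$.

The open sets $\mathbb R^N\setminus Z_l$ cover the closed Euclidean ball $B$ of radius $R$ about $\mathbf v_0$. Choose smooth functions $\omega_l$, supported in $\mathbb R^N\setminus Z_l$, whose sum is one on $B$. Let

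$$\chi(\mathbf u)=u_1\max\{0,1-\|\mathbf u\|^2\}^3,\qquad \beta(\mathbf x)=\frac{LR^2}{40}\,\chi\Big(\frac{\mathbf x-\mathbf v_0}{R}\Big).$$

For $r=\|\mathbf u\|\le1$, differentiation gives

$$\|\nabla^2\chi(\mathbf u)\|\le18r(1-r^2)^2+24r^3(1-r^2)\le24r(1-r^2)<10.$$

Thus $\|\nabla^2\beta\|\le L/4$. The two instances $(f_l^0\pm\omega_l\beta)_l$ have sums $\frac L4\|\mathbf x\|^2\pm\beta$, so both belong to the class. They produce the same received messages, while their gradients at $\mathbf v_0$ are at distance $LR/20$. The error on one of them is at least $LR/40$, and $R$ was arbitrary. ∎

**Remark 3.** Proposition 4 needs nonconvex summands, whereas Proposition 3 does not. If all summands are convex, every block gradient is $L$-Lipschitz. Fractional repetition then has error at most $gL\sqrt N\epsilon$, although it is not consistent.

## VII. Failure Rate and Convergence Rate

### A. Failure Rate below the Threshold

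When $N$ is large, the threshold of Proposition 3 may be out of reach. We therefore let all nodes share a random seed. For every value of the seed, the server must either output a correct pair within radius $R$ or report failure. The *failure probability* of a scheme is the supremum of the probability of such a report over instances, inputs and straggler sets fixed independently of the seed. Let $P^*$ be its infimum over all schemes.

**Proposition 5.** *Let the load be $1/g$ for an integer $g\ge2$ dividing $d$, and let $m\ge(s+1)g$. Suppose that*

$$t=\left\lfloor\frac{m-(s+1)g}{g-1}\right\rfloor<N\qquad\text{and}\qquad R\ge(s+t+1)\epsilon .$$

*Then*

$$2^{-m}\left(\frac{\epsilon}{9\cdot2^{m+1}R}\right)^{t+1}\le P^*\le\binom N{t+1}\left(\frac{(s+t+2)\,\epsilon}{R}\right)^{t+1}. \tag{7}$$

*Proof.* For the upper bound, run FGC with $\boldsymbol\theta$ uniform on $[0,T)^N$, leaving any extra workers idle. Call coordinate $i$ *exposed* if $[\mathbf y_0]_i\in(-\frac12,K+\frac12)+T\mathbb Z$. These events are independent, and each has probability at most $(K+1)/T$.

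By Assumption 1, every coordinate that contributes to $\sum_cn_c(\mathbf y)$ for some worker is exposed. By Proposition 1, failure therefore requires at least $t+1$ exposed coordinates. A union bound gives the claim.

For the lower bound, apply Proposition 2 with $D=t+1$ to each value of the seed. It gives an $R$-deficient pair consisting of a configuration and a straggler set. On this pair and the reference instance, the server must report failure. Otherwise, the perturbation in the proof of Proposition 3 would make it give a wrong answer.

The pair belongs to a list that does not depend on the seed and has at most $M^D2^{D(m+1)}2^m$ members. Some member thus causes failure with probability at least the reciprocal of this number. Since $R\ge\epsilon$, we have $M\le9R/\epsilon$, and (7) follows. ∎

Hence $P^*=\Theta((\epsilon/R)^{t+1})$ for fixed $m$ and $N$. Each additional group of $g-1$ workers gains exactly one power of $\epsilon/R$, until the $N$th group removes failure altogether. We do not claim that the constants in (7) are sharp.

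### B. Convergence Rate of the Server Iteration

We now use FGC in (1). Let $\bar f$ be the average of the $p$ partition functions, let $\mathbf x^*$ be a minimizer of $\bar f$, and let $\bar{\mathbf v}(k)$ be the average of the server iterates.

**Proposition 6.** *Suppose that:*

- *every partition function is convex, with gradient norm at most $G_f>0$ on $\mathbb R^N$;*
- *every $\mathbf W(k)$ is doubly stochastic, with $\|\mathbf W(k)-\frac1n\mathbf 1\mathbf 1^T\|\le\sigma<1$;*
- *all servers start at $\mathbf v(0)$, use a constant stepsize $\alpha$, and draw their partitions uniformly and independently of the past;*
- *every pull step has at most $s$ stragglers and uses FGC with $t=N$, $R=K\epsilon$ and $\epsilon=\alpha G_f\big(H+\frac{2\sqrt n}{1-\sigma}\big)$.*

*Then, however the partition functions are split into differentiable summands,*

$$\frac1J\sum_{k=0}^{J-1}\mathbb E\big[\bar f(\bar{\mathbf v}(k))\big]-\bar f(\mathbf x^*)\le\frac{\|\mathbf v(0)-\mathbf x^*\|^2}{2\alpha J}+\frac{\alpha G_f^2}2+2G_f(K\sqrt N+1)\epsilon .$$

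*The right side is $O(J^{-1/2})$ for $\alpha=J^{-1/2}$.*

*Proof.* Suppose that all pull steps before iteration $k$ have returned true gradients. Let $e_j^2=\sum_i\|\mathbf v_i(j)-\bar{\mathbf v}(j)\|^2$. Then $e_0=0$ and $e_{j+1}\le\sigma(e_j+\alpha\sqrt nG_f)$ for $j<k$. Hence $e_j<\alpha\sqrt nG_f/(1-\sigma)$ for $j\le k$.

The average moves by at most $\alpha G_f$ per iteration. So any two server iterates from times $k-H,\dots,k$ are at distance less than $\epsilon$, and Proposition 1 applies at iteration $k$. By induction, it applies at every iteration.

A server that draws the partition function $f$ thus receives $\nabla f(\mathbf z)$ with $\|\mathbf z-\bar{\mathbf v}(k)\|\le\Delta$, where $\Delta=(K\sqrt N+1)\epsilon$. Convexity and the gradient bound give

$$\langle\nabla f(\mathbf z),\bar{\mathbf v}(k)-\mathbf x^*\rangle\ge f(\bar{\mathbf v}(k))-f(\mathbf x^*)-2G_f\Delta .$$

Averaging (1) over the servers and taking expectations, we get

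$$\mathbb E\|\bar{\mathbf v}(k+1)-\mathbf x^*\|^2\le\mathbb E\|\bar{\mathbf v}(k)-\mathbf x^*\|^2-2\alpha\,\mathbb E\big[\bar f(\bar{\mathbf v}(k))-\bar f(\mathbf x^*)\big]+4\alpha G_f\Delta+\alpha^2G_f^2 .$$

Summing over $k<J$ proves the bound. ∎

## VIII. Numerical Illustration

Take $N=1$, $s=1$, $g=2$, $\epsilon=1/2$ and $R=3/2$. The deterministic code has five workers. The three that hold $F_1$ round their inputs to the nearest integer congruent to $0$, $1$ and $2$ modulo $3$, respectively. The two that hold $F_2$ round to the nearest odd and the nearest even integer.

Suppose, for example, that all inputs lie in $(0.8,1.2)$. Then $F_1$ is evaluated at $0$, $1$ and $2$, while $F_2$ is evaluated at $1$ and at one of $0$ and $2$. There are two disjoint teams, so one straggler is tolerated. Four workers suffice for identical inputs. By Proposition 3, four do not suffice for any $\epsilon>0$ and finite $R$.

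The table evaluates our formulas for $N=100$, the dimension used in [1], with $s=2$, load $1/10$ and $R=10^5\epsilon$.

| $t$ | Workers | Failure probability at most |
|---|---|---|
| 0 | 30 | $4\times10^{-3}$ |
| 1 | 39 | $1.3\times10^{-5}$ |
| 2 | 48 | $3.5\times10^{-8}$ |
| 100 | 930 | $0$ |

The count $930$ is optimal for a scheme that never fails. The two constructions mentioned in Section IV-B would use $3030$ and $1030$ workers.

## IX. Conclusion

We have determined the cost of exact gradient decoding when the workers agree on the iterate only approximately. Each dimension acts as one more worker that always straggles, and an explicit code attains the resulting bound at every load $1/g$. Below this threshold, we have found the exact exponent of the failure probability under shared randomness.

Three questions remain open. The first is the exact optimal load when $N+s+1$ does not divide $m+N$. If $d$ may be chosen freely, our results place it between $(N+s+1)/(m+N)$ and $1/\lfloor(m+N)/(N+s+1)\rfloor$. The second is the smallest radius attainable with the minimum number of workers. The third is the best approximation error below the threshold when the curvature of the summands has a prescribed bound.

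## Appendix

### A. Proof of Lemma 1

For $\tau<\tau'$, the difference $\lceil(y-\tau)/T\rceil-\lceil(y-\tau')/T\rceil$ is the number of points of $y+T\mathbb Z$ in $(\tau,\tau']$. Hence the integers

$$h(c)=c+\sum_{i=1}^N\left\lceil\frac{y_i-c}{T}\right\rceil,\qquad c=0,\dots,K,$$

satisfy $h(c+1)-h(c)=1-n_c(\mathbf y)$. Therefore $h(K)-h(0)\ge K-t=s+1$.

Let $b\in\{h(0),\dots,h(0)+s\}$ be congruent to $a$ modulo $s+1$. Let $c\in\{0,\dots,K-1\}$ be the smallest index with $h(c+1)>b$. Then $h(c)\le b$. Since $h$ increases by at most one per step, we must have $h(c)=b$ and $n_c(\mathbf y)=0$. So grid $c$ is free.

In particular, no $y_i$ lies in $(c,c+\frac12]+T\mathbb Z$, which gives $\lceil(y_i-c)/T\rceil=[\mathbf u_c(\mathbf y)]_i$ for every $i$. Thus $\lambda_c(\mathbf y)=h(c)\bmod(s+1)=a$. ∎

### B. Proof of Lemma 2

Let $\mathcal P$ be the compact set of tuples $\mu=(\mu_1,\dots,\mu_m)$ of probability distributions with $\operatorname{supp}\mu_j\subseteq\operatorname{supp}\pi_j$. Define

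$$E_z(\mu)=\sum_j\sum_{\mathbf b}\mu_j(\mathbf b)b_z,\qquad Y_z(\mu)=\sum_j\max_{\mathbf b\in\operatorname{supp}\mu_j}b_z,$$

$$\Phi(\mu)=\sum_z\min\big\{\psi(E_z(\mu)),\ \lfloor Y_z(\mu)/g\rfloor\big\}.$$

Supports can only grow in a small neighborhood of a given $\mu$, so $\Phi$ is lower semicontinuous. Its minimizers therefore form a nonempty compact set. Let $\mu$ be a minimizer of largest Euclidean norm.

It suffices to show that every $\mu_j$ is a point mass. In that case $Y_z(\mu)=E_z(\mu)=:X_z$, and since $\psi(x)\ge\lfloor x/g\rfloor$,

$$\sum_z\lfloor X_z/g\rfloor=\Phi(\mu)\le\Phi(\pi)\le\sum_z\psi(E_z(\pi)).$$

Let $\mathcal V$ be the space of tuples $\eta=(\eta_j)$ in which each $\eta_j$ is a real function on $\operatorname{supp}\mu_j$ with sum zero. Its dimension is $\nu=\sum_j(|\operatorname{supp}\mu_j|-1)$, and we must show that $\nu=0$. Put

$$A=\big\{z:\ \psi(E_z(\mu))\text{ is an integer smaller than }\lfloor Y_z(\mu)/g\rfloor\big\}.$$

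*Step 1: the linear map $\eta\mapsto(E_z(\eta))_{z\in A}$ is injective on $\mathcal V$.* Suppose that $\eta\ne0$ lies in its kernel. For small $|\tau|$, the tuple $\mu+\tau\eta$ belongs to $\mathcal P$ and has the same supports as $\mu$. Each term of $\Phi(\mu+\tau\eta)$ is then bounded above by an affine function of $\tau$ that agrees with it at $\tau=0$:

- If $z\in A$, the term is constant.
- If $\lfloor Y_z(\mu)/g\rfloor\le\psi(E_z(\mu))$, use the constant $\lfloor Y_z(\mu)/g\rfloor$.
- Otherwise $\psi(E_z(\mu))$ is not an integer, so $\psi$ is affine near $E_z(\mu)$. Use $\psi(E_z(\mu+\tau\eta))$.

It follows that $\Phi(\mu+\tau\eta)+\Phi(\mu-\tau\eta)\le2\Phi(\mu)$, so both tuples are minimizers. For $\tau\neq0$, one of them has larger norm than $\mu$, which is a contradiction. Hence the map is injective, and $\nu\le|A|$.

*Step 2: the reverse inequality.* Let $z\in A$ and $q=\psi(E_z(\mu))$. Then $E_z(\mu)\le(q+1)g-1$ and $Y_z(\mu)\ge(q+1)g$, so $Y_z(\mu)-E_z(\mu)\ge1$. Bounding each maximum in $Y_z$ by the corresponding sum gives

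$$|A|\le\sum_{z\in A}\big(Y_z(\mu)-E_z(\mu)\big)\le\sum_j\sum_{\mathbf b\in\operatorname{supp}\mu_j}(1-\mu_j(\mathbf b))\sum_{z\in A}b_z\le\nu. \tag{8}$$

*Step 3: the equality case.* By Steps 1 and 2, $|A|=\nu$ and equality holds throughout (8). Thus $\sum_{z\in A}b_z=1$ whenever $0<\mu_j(\mathbf b)<1$. Also, $\eta_j=0$ whenever $\mu_j$ is a point mass. Every $\eta\in\mathcal V$ therefore satisfies

$$\sum_{z\in A}E_z(\eta)=\sum_j\sum_{\mathbf b}\eta_j(\mathbf b)=0.$$

If $\nu>0$, the injective map of Step 1 would send a space of dimension $\nu$ into one of dimension $\nu-1$. Hence $\nu=0$. ∎

### C. Proof of Lemma 3

Denote the functions by $\phi_a$. For each index set $I$ with $|I|\ge s+1$, let $U_I$ be the set of points at which every $\phi_a$ with $a\in I$ is positive and is strictly larger than every $\phi_b$ with $b\notin I$.

The sets $U_I$ are open, and none meets two opposite faces. They cover the cube, since at any point we may take $I$ to be the set of indices of the positive functions. By Theorem 1, some point lies in $U_I$ for $D+1$ different index sets $I$.

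These index sets are nested, because $a\in I\setminus I'$ and $b\in I'\setminus I$ would give $\phi_a>\phi_b>\phi_a$ at that point. The largest of them thus has at least $s+1+D$ elements, and all the corresponding functions are positive there. ∎
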